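# Adaptive control of Markov processes with few observations of the cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time controlled Markov process with an average cost depends on an unknown parameter in a compact subset of $\mathbb R^d$. The Feller, Lyapunov and ergodicity assumptions of Duncan, Pasik-Duncan and Stettner are made, including the existence of finite classes of almost optimal controls, and the average costs of these controls are assumed to be Lipschitz in the parameter. It is shown that for every $\varepsilon>0$ an $\varepsilon$-optimal control can be fixed after the accumulated cost has been observed only $d+1$ times, with an error probability that is exponentially small uniformly in the parameter. In some models $d$ observations do not suffice. If the trial controls are scheduled in advance, the sharp number is $2d+1$. The main tool is a geometric theorem: every point of a compact Euclidean set of upper box dimension less than $m-5/6$ is determined by $m\ge2$ sequentially chosen linear functionals.

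## 1. Introduction

Let $(x_n,\ n\in\mathbb N)$ be a controlled Markov process on a locally compact separable metric space $E$ with transition operator $P^{\alpha,v}(x,\cdot)$. The controls $v_n$ take values in a compact metric space $U$, and the unknown parameter $\alpha$ lies in a compact set $\mathbb A\subset\mathbb R^d$, $d\ge1$. For a bounded continuous function $c$ the cost to be minimized is

$$\limsup_{n\to\infty}n^{-1}\sum_{i=0}^{n-1}c(x_i,v_i).\tag{1}$$

Its optimal value is denoted by $\lambda(\alpha)$.

Duncan, Pasik-Duncan and Stettner [6, Theorem 7] start from control functions $u_1,\dots,u_r$, one of which is $\varepsilon$-optimal for each $\alpha$. They run each function for $n$ steps and keep the one with the least total cost. Unlike the likelihood method of [5], this choice depends on only $r$ numbers, and the probability of a bad choice is exponentially small in $n$. However, $r$ grows as $\varepsilon\to0$; in Model III below it is at least of order $\varepsilon^{-d/2}$. *How many times does the cost really have to be observed?*

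To make the question precise, a *strategy with $m$ observations* is defined as follows. There are $m$ stages of length $n$. At the start of a stage, a control function is assigned to each of its $n$ steps. At the end of stage $j$ the single number

$$R_j=n^{-1}\sum_{i=(j-1)n}^{jn-1}c(x_i,v_i)$$

is reported. The assignment for stage $j$ may depend on $R_1,\dots,R_{j-1}$. After stage $m$ a control function $\hat u$, chosen from $R_1,\dots,R_m$, is used forever. All choices are Borel and may involve an independent random seed. The strategy is *prescheduled* if the assignments do not depend on the reports.

Under the assumptions of [6] and a Lipschitz condition in $\alpha$, the answer is $d+1$, and it is $2d+1$ for prescheduled strategies. Neither number depends on $\varepsilon$, and neither can be lowered for this class of models without losing the uniform exponential estimate. What is saved is the number of observations: a stage may use all of $u_1,\dots,u_r$, and the exponent obtained is not explicit.

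The number $2d+1$ is familiar from the embedding theorems of Mañé [10] and of Sauer, Yorke and Casdagli [11], and from Sontag's theorem [12] on identification of analytic systems. It is also known that $d+1$ generic linear measurements determine *almost every* point of a $d$-dimensional set [1, 2], but an exceptional set is incompatible with uniformity in $\alpha$. Krieg, Novak and Ullrich [9] recover every point approximately from few sequential measurements, using nonlinear functionals which need not be available as costs. For regret in episodic models with aggregated rewards see [14].

The main point here is that sequential *linear* measurements remove the exceptional set without increasing the number $d+1$. For semialgebraic sets this is a dimension count. For Lipschitz images and general compact sets it appears to be new. The difficulty is that slicing theorems control almost every hyperplane section, while the true parameter may lie in the worst one. This is a problem of Furstenberg type. The counting in Lemma 3 extends an argument in Wolff [13], and Lemma 2 uses the Fourier idea of Falconer [8]; for related bounds on sets with large hyperplane sections see [4]. Such bounds assume sections of large Hausdorff dimension, which is not known here, and a choice of scale replaces that assumption.

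Section 2 contains the geometric theorem, and Section 3 the strategy with $d+1$ observations. In Section 4 the result is applied to the two models of [6] and is shown to be sharp in a third. Prescheduled strategies are treated in Section 5.

The following notation is used:

- $\mathcal A_c$ is the set of continuous functions from $E$ to $U$;
- $\dim$ is the upper box dimension, and $\log$ has base 2;
- $B(z,\rho)$ is an open Euclidean ball;
- $C$ is a constant whose value may change from line to line.

## 2. Sequential linear observations of compact sets

Let $m\ge2$ and let $X\subset[0,1)^r$ be compact and nonempty. Let $\theta_1,\dots,\theta_m$ be independent vectors with the standard Gaussian law $\gamma$ on $\mathbb R^r$. Up to and including Proposition 1 the following is assumed.

**(B)** $Z$ and $Z'$ are $X$-valued Borel functions of $(\theta_1,\dots,\theta_m)$. For each $j$ the numbers $\theta_j\cdot Z$ and $\theta_j\cdot Z'$ are equal and depend only on $\theta_1,\dots,\theta_j$.

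A *cube of order* $t\in\{0,1,\dots\}$ is a half-open dyadic cube of side $2^{-t}$, and $Q_t(z)$ is the one that contains $z$. For $j=0,\dots,m$ put

$$h_j(t)=-\log P\{Z\in Q\mid\theta_1,\dots,\theta_j\}\big|_{Q=Q_t(Z)},$$

and define $h_j'$ from $Z'$ in the same way. Almost surely these functions are finite, nondecreasing and zero at $t=0$. The symbols $O(\cdot)$ and $o(\cdot)$ below may depend on the sample point.

Call a pair $(z_0,z_1)$ *$\rho$-spread* if $|z_0-z_1|\ge\rho$. Call a triple $(z_0,z_1,z_2)$ $\rho$-spread if, in addition, $z_2$ is at distance at least $\rho$ from the line through $z_0,z_1$. For $k=1,2$ and cubes $Q_0,\dots,Q_k\subset[0,1)^r$ of order $t$,

$$\gamma\{\theta:\ \theta\cdot z_0=\dots=\theta\cdot z_k\text{ for some $\rho$-spread }(z_l)\in\textstyle\prod_lQ_l\}\le C_\rho2^{-kt}.\tag{2}$$

Indeed, fix one spread tuple in these cubes and orthonormalize its differences to get $e_1,\dots,e_k$. Every $\theta$ in (2) satisfies $|\theta\cdot e_l|\le C_\rho2^{-t}|\theta|$ for $l\le k$, and $\theta/|\theta|$ is uniform on the sphere.

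**Lemma 1.** *Almost surely on $\{Z\ne Z'\}$,*
$$h_{m-1}(t)+h'_{m-1}(t)\ge t-O(\log t).$$

*Proof.* Fix $\theta_1,\dots,\theta_{m-1}$ and let $\mu,\mu'$ be the conditional laws of $Z,Z'$. At most $2^tt^{-2}$ pairs of cubes of order $t$ satisfy $\mu(Q)\mu'(Q')\ge2^{-t}t^2$. By (2), applied to $\theta_m$,

$$P\{|Z-Z'|\ge\rho,\ h_{m-1}(t)+h'_{m-1}(t)\le t-2\log t\}\le C_\rho t^{-2}.$$

Apply the Borel–Cantelli lemma for $\rho=1,1/2,1/3,\dots$ ∎

For a function $g$ with $g(0)=0$ define
$$Mg(t)=\max_{0\le s\le t}(s-g(s))\ge0.$$

**Lemma 2.** *For $j=1,\dots,m$, almost surely,*
$$h_{j-1}(t)\ge h_j(t)+t-Mh_j(t)-O(\log t),\tag{3}$$
*and the same holds for the functions $h'_j$.*

*Proof.* Fix $\theta_1,\dots,\theta_{j-1}$ and write $\theta=\theta_j$. Let $\mu$ be the resulting law of $Z$, and $\mu_\theta$ its law given $\theta$. By (B), $\mu_\theta$ is carried by a hyperplane $H_\theta$ orthogonal to $\theta$. Put

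$$K(t)=\max_{s\le t}\big(s-\tfrac12h_{j-1}(s)\big)\in[0,t].$$

This number depends only on $Q_t(Z)$. For integers $t\ge1$ and $0\le k\le t$, let $\nu$ be the restriction of $\mu$ to those cubes of order $t$ on which $K(t)\le k$. Every cube of order $s\le t$ has $\nu$-measure at most $4^{k-s}$. Hence $\nu(B(z,R))\le C4^kR^2$ for all $R\ge2^{-t}$. Summation over annuli of width $1/\tau$ gives, for $0<\tau\le2^t$,

$$\int|\hat\nu(\tau\theta)|^2\,\gamma(d\theta)=\iint e^{-\tau^2|z-z'|^2/2}\,\nu(dz)\nu(dz')\le C\min\{1,4^k\tau^{-2}\},\tag{4}$$

where $\hat\nu$ is the Fourier transform of $\nu$.

Esseen's inequality [7] states that a finite positive measure $\sigma$ on $\mathbb R$ gives every interval of length $\delta$ a mass of at most $C\delta\int_0^{1/\delta}|\hat\sigma(\tau)|\,d\tau$. Let $S_\theta$ be the union of the cubes of order $t$ that meet $H_\theta$. The map $z\mapsto\theta\cdot z$ sends $S_\theta$ into an interval of length $2\sqrt r\,|\theta|2^{-t}$, so

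$$\nu(S_\theta)\le C(1+|\theta|)2^{-t}\int_0^{2^t}|\hat\nu(\tau\theta)|\,d\tau.$$

By (4) and the Cauchy–Schwarz inequality,

$$\int\nu(S_\theta)\,\gamma(d\theta)\le Ct\,2^{k-t}.\tag{5}$$

Now consider the event
$$\{K(t)\le k,\ h_{j-1}(t)-h_j(t)\le t-k-4\log t\}.$$
On it the cube $Q=Q_t(Z)$ lies in $S_\theta$ and satisfies $\mu_\theta(Q)\le2^{t-k}t^{-4}\nu(Q)$. Summing over such cubes and using (5) bounds its probability by $Ct^{-3}$, where $C$ depends only on $r$. This bound is summable over $k\le t$ and $t$. Taking $k=\lceil K(t)\rceil$, it follows that almost surely

$$h_{j-1}(t)\ge h_j(t)+t-K(t)-O(\log t).\tag{6}$$

Therefore, for all $s\le t$,
$$2s-h_{j-1}(s)\le Mh_j(t)+K(t)+O(\log t).$$
The maximum of the left side is $2K(t)$. Thus $K(t)\le Mh_j(t)+O(\log t)$, and (3) follows from (6). ∎

Inequality (3) gives a full gain of $t$ only when $h_j(s)\ge s$ at all coarser scales. The next lemma provides a starting point. Let $\Omega_1$ be the event that $Z\ne Z'$ and both $h_{m-1}$ and $h'_{m-1}$ are unbounded. Write $f=h_{m-2}$ and $f'=h'_{m-2}$.

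**Lemma 3.** *There is a sequence of integers $T\to\infty$ along which, almost surely on $\Omega_1$ and uniformly in $t\le T$,*

$$\min\{f(t),f'(t)\}\ge\tfrac12t-o(T),\qquad f(t)+f'(t)\ge\tfrac73t-o(T).\tag{7}$$

*Proof.* Put $I=h_{m-2}-h_{m-1}$ and $I'=h'_{m-2}-h'_{m-1}$. Let $0\le a\le b\le\infty$ with $a$ finite, and suppose that

$$\limsup_{t\to\infty}P\big(\Omega_1\cap\{I(t)\le at,\ I'(t)\le bt\}\big)>0.\tag{8}$$

Steps I and II show that $a\ge1/2$ and $2a+b\ge2$.

*Step I.* By Fatou's lemma, $\theta_1,\dots,\theta_{m-2}$ can be fixed so that the conditional probability in (8) is at least $3\eta>0$ for infinitely many $t$. Only such $t$ are considered. Write $\theta=\theta_{m-1}$, let $\mu,\mu'$ be the laws of $Z,Z'$, and let $\mu_\theta$ be the law of $Z$ given $\theta$.

On $\Omega_1$ we have $\mu_\theta(\{Z\})=0$. Hence there is $\rho>0$, independent of $t$, such that the event

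$$G=\{I(t)\le at,\ I'(t)\le bt,\ |Z-Z'|\ge\rho,\ \mu_\theta(B(Z,\rho))\le\eta/2\}$$

has probability at least $2\eta$. The set $\Gamma=\{\theta:P(G\mid\theta)\ge\eta\}$ then has $\gamma(\Gamma)\ge\eta$. Define

$$\sigma_\theta(\cdot)=P(G\cap\{Z\in\cdot\}\mid\theta),\qquad\sigma'_\theta(\cdot)=P(G\cap\{Z'\in\cdot\}\mid\theta).$$

By (B) these measures are carried by a common hyperplane orthogonal to $\theta$. By the definition of $G$, for cubes of order $t$,

$$\sigma_\theta(Q)\le2^{at}\mu(Q),\qquad(\sigma_\theta+\sigma'_\theta)(Q)\le2^{bt}(\mu+\mu')(Q),\tag{9}$$

the second bound being used only if $b<\infty$.

For $\theta\in\Gamma$ the measure $\sigma_\theta$ has mass at least $\eta$, and $\sigma_\theta(B(z,\rho))\le\eta/2$ for $\sigma_\theta$-almost all $z$. So the $\rho$-spread pairs have $\sigma_\theta\otimes\sigma_\theta$-measure at least $\eta^2/2$. Integrating in $\theta$, summing over pairs of cubes and using (9) and (2) gives
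$$\eta^3/2\le C_\rho2^{(2a-1)t}.$$
Thus $a\ge1/2$.

*Step II.* Let $b<\infty$, let $\ell$ be a line with unit direction $e$, and let $0<\kappa\le\rho/4$. If $|Z-Z'|\ge\rho$ and both points are within $\kappa$ of $\ell$, then $\theta_m\cdot(Z-Z')=0$ implies
$$|\theta_m\cdot e|\le4\kappa|\theta_m|/\rho.$$
Choose $\kappa$ so small that this has probability at most $\eta/2$. Since $\theta_m$ is independent of $\theta$, for $\theta\in\Gamma$ and every line $\ell$,

$$(\sigma_\theta+\sigma'_\theta)\{z:\operatorname{dist}(z,\ell)\ge\kappa\}\ge\eta/2.$$

Consequently the $\kappa$-spread triples have $\sigma_\theta\otimes\sigma_\theta\otimes(\sigma_\theta+\sigma'_\theta)$-measure at least $\eta^3/4$. Now (9) and (2) give
$$\eta^4/4\le2C_\kappa2^{(2a+b-2)t}.$$
Thus $2a+b\ge2$.

*Step III.* The same conclusions hold with $Z$ and $Z'$ interchanged. Fix $\beta\in(0,1/3)$. The case $b=\infty$ shows that
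$$P\big(\Omega_1\cap\{\min(I(t),I'(t))\le(\tfrac12-\beta)t\}\big)\to0.$$

Suppose that $0\le I(t)\le I'(t)$ and $I(t)+I'(t)\le(\frac43-3\beta)t$. Round $I(t)/t$ and $I'(t)/t$ up to multiples $a\le b$ of $\beta$. Then $2a+b\le\frac32(a+b)<2$, and only finitely many pairs $(a,b)$ occur. Hence
$$P\big(\Omega_1\cap\{I(t)+I'(t)\le(\tfrac43-3\beta)t\}\big)\to0.$$

Together with Lemma 1, these two limits show that $\xi(t)/t\to0$ in probability, where

$$\xi(t)=1_{\Omega_1}\max\{0,\ \tfrac12t-f(t),\ \tfrac12t-f'(t),\ \tfrac73t-f(t)-f'(t)\}.$$

Since $f,f'$ are nondecreasing, for every positive integer $L$,
$$\max_{t\le T}\xi(t)\le\max_{0\le k\le L}\xi(\lfloor kT/L\rfloor)+\tfrac73(T/L+1).$$
So $T^{-1}\max_{t\le T}\xi(t)\to0$ in probability, and almost surely along a subsequence. ∎

**Proposition 1.** *If (B) is satisfied and $\dim X<m-5/6$, then $Z=Z'$ almost surely.*

*Proof.* Choose $D$ with $\dim X<D<m-5/6$. If $X$ meets $N_t$ cubes of order $t$, then $P\{h_0(t)>Dt\}\le N_t2^{-Dt}$, which is summable. Thus almost surely

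$$\max\{h_0(t),h'_0(t)\}\le Dt\quad\text{for all large }t.\tag{10}$$

Consider a sample point with $Z\ne Z'$ outside the null sets in (10) and Lemmas 1–3.

If it is not in $\Omega_1$, then, say, $h'_{m-1}$ is bounded. Lemma 1 gives $h_{m-1}(t)\ge t-O(\log t)$. Repeated use of (3) gives $h_0(t)\ge mt-O(\log t)$, contrary to (10).

So the point is in $\Omega_1$. Let $T$ run through the sequence of Lemma 3. It is claimed that, uniformly in $t\le T$,

$$h_0(t)\ge f(t)-Mf(t)+(m-2)t-o(T),\tag{11}$$

and likewise for $h'_0$ and $f'$. This is trivial for $m=2$. For $m\ge3$, (7) and the monotonicity of $f$ give $Mf(t)\le f(t)+o(T)$. Hence by (3),
$$h_{m-3}(t)\ge f(t)-Mf(t)+t-o(T)\ge t-o(T).$$
Thus $Mh_{m-3}(T)=o(T)$, and each of the remaining $m-3$ applications of (3) adds $t-o(T)$. This proves (11).

Let $\Delta=\max\{Mf(T),Mf'(T)\}$. After passing to a subsequence there are two cases.

If $\Delta=o(T)$, take $t=T$. By (7) one of $f(T),f'(T)$ is at least $\frac76T-o(T)$. By (11) one of $h_0(T),h'_0(T)$ is at least $(m-\frac56)T-o(T)$, contrary to (10).

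If $\Delta\ge\beta T$ for some $\beta>0$, take a scale $t\le T$ at which $\Delta$ is attained, say $\Delta=t-f'(t)$. Then $t\ge\beta T$, and by (7),
$$f(t)\ge\tfrac43t+\Delta-o(T)\ge\tfrac43t+Mf(t)-o(T).$$
Now (11) gives $h_0(t)\ge(m-\frac23)t-o(t)$, again contrary to (10). ∎

**Theorem 1.** *Let $m\ge2$ and let $X\subset\mathbb R^r$ be compact with $\dim X<m-5/6$. Then for almost every $\theta_1\in\mathbb R^r$ and every $y_1\in\mathbb R$, for almost every $\theta_2$ and every $y_2$, …, for almost every $\theta_m$ and every $y_m$, the set*

$$\{z\in X:\theta_j\cdot z=y_j,\ j=1,\dots,m\}\tag{12}$$

*has at most one point. The exceptional set for $\theta_j$ may depend on the preceding $\theta_i,y_i$.*

*Proof.* After a translation and a dilation, $X\subset[0,1)^r$. For a history $\omega_j=(\theta_1,y_1,\dots,\theta_j,y_j)$ let $X(\omega_j)$ be the subset of $X$ defined by the first $j$ equations. Put $V_m(\omega_m)=\operatorname{diam}X(\omega_m)$, with $\operatorname{diam}\emptyset=0$, and

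$$V_{j-1}(\omega_{j-1})=\int\sup_yV_j(\omega_{j-1},\theta,y)\,\gamma(d\theta).$$

Since $V_j=0$ when $X(\omega_j)$ is empty, the supremum can be taken over $y=\theta\cdot z$ with $z\in X$. By compactness and Fatou's lemma, every $V_j$ is bounded and upper semicontinuous.

An upper semicontinuous function on a closed subset of a product of metric spaces, with compact second factor, has a Borel maximizer over the nonempty sections [3, Proposition 7.33]. So maximizers $y_j=\theta_j\cdot z_j$ with $z_j\in X(\omega_{j-1})$ can be chosen successively as Borel functions of $\theta_1,\dots,\theta_j$. In the same way choose $Z,Z'\in X(\omega_m)$ at maximal distance. Then (B) holds, and $V_0$ is the expectation of $|Z-Z'|$. By Proposition 1, $V_0=0$.

Finally, $V_{j-1}(\omega_{j-1})=0$ implies $V_j(\omega_{j-1},\theta,y)=0$ for almost every $\theta$ and every $y$. The assertion follows by induction. ∎

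**Remark 1.** The number $5/6$ is not claimed to be optimal, but it cannot be replaced by a number below $1/2$. Let $F_1\subset[0,1]$ consist of the numbers with base 4 digits $0,1$, and let $F=F_1\cup(-2F_1)$. Then $\dim F=1/2$ and $F-F\supset[-1,1]$. The set
$$X=\bigcup_{k\ne l}\{z\in[-2,2]^{m+1}:|z_k|=1/2,\ z_l\in F\}$$
has dimension $m-1/2$. For any $\theta_1,\dots,\theta_m$ take a two-dimensional subspace $\Pi$ orthogonal to $\theta_1,\dots,\theta_{m-1}$, and $0\ne w\in\Pi$ orthogonal to $\theta_m$. By Cramer's rule there are coordinates $z_k,z_l$ on $\Pi$ in which all others are expressed with coefficients in $[-1,1]$. It can be assumed that $w_k=1\ge|w_l|$. Then $w$ is a difference of two points of $X\cap\Pi$, so (12) contains two points for $y_1=\dots=y_{m-1}=0$ and a suitable $y_m$.

For control a version with small errors is needed.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there are $\delta>0$, a finite set $\Theta$ of probability vectors with positive coordinates, and a Borel rule with the following property. The rule chooses $\theta_j\in\Theta$ from answers $\hat y_1,\dots,\hat y_{j-1}$, and a point $\hat z$ from $\hat y_1,\dots,\hat y_m$. If $z\in X$ and $|\hat y_j-\theta_j\cdot z|\le\delta$ for all $j$, then $|\hat z-z|<\varepsilon$.*

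*Proof.* In Theorem 1 each $\theta_j$ can be taken with positive coordinates and then normalized, which does not change the family of sections.

Call a nonempty compact set $F$ *$k$-solvable* if, for some $\delta>0$, such a rule with $k$ questions works for all $z\in\mathbb R^r$ with $\operatorname{dist}(z,F)<\delta$. A single point is $0$-solvable. By Theorem 1 it remains to show that $F$ is $(k+1)$-solvable if, for some positive probability vector $\theta$, each nonempty section $F_y=\{z\in F:\theta\cdot z=y\}$ is $k$-solvable, with tolerance $\delta_y$ say.

By compactness, for each $y\in\theta\cdot F$ there is $\rho_y>0$ such that $\operatorname{dist}(z,F)<\rho_y$ and $|\theta\cdot z-y|<2\rho_y$ imply $\operatorname{dist}(z,F_y)<\delta_y$. Cover $\theta\cdot F$ by finitely many intervals $(y-\rho_y,y+\rho_y)$. Take $\delta$ less than the corresponding numbers $\rho_y,\delta_y$, and so small that the intervals cover the $(1+|\theta|)\delta$-neighbourhood of $\theta\cdot F$. Ask $\theta$, select the first interval containing the answer, and continue with the rule for the corresponding $F_y$. ∎

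## 3. Adaptive control with $d+1$ observations of cost

The first four assumptions are taken from [6]; only part of (A4) of that paper is needed.

**(A1)** $P^{\alpha,v}g(x)$ is jointly continuous in $(\alpha,v,x)$ for every bounded continuous $g$.

**(A2)** There is a function $\psi_\alpha(x)\ge1$, continuous in $(\alpha,x)$, such that $\sup_{\alpha,v}P^{\alpha,v}\psi_\alpha$ is bounded on compact sets and all the sets
$$K_a=\{x:\inf_{\alpha,v}\psi_\alpha(x)/P^{\alpha,v}\psi_\alpha(x)\le a\},\qquad a>0,$$
are compact.

**(A3)** Under each $u\in\mathcal A_c$ the process has exactly one invariant probability measure $\pi^u_\alpha$, and it is weakly continuous in $\alpha$.

Write $J^\alpha(u)=\int c(x,u(x))\,\pi^u_\alpha(dx)$.

**(A4)** For every $\varepsilon>0$ there is a finite class $\mathcal U(\varepsilon)\subset\mathcal A_c$ such that $\min_{u\in\mathcal U(\varepsilon)}J^\alpha(u)\le\lambda(\alpha)+\varepsilon$ for all $\alpha$.

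One further assumption is made.

**(A5)** The map $\alpha\mapsto J^\alpha(u)$ is Lipschitz for each $u\in\mathcal U(\varepsilon)$ and $\varepsilon>0$. The constant may depend on $u$.

**Lemma 4.** *Assume (A1)–(A3). There is $b<\infty$ such that $E_x^\alpha\psi_\alpha(x_i)\le\psi_\alpha(x)+2b$ for all $\alpha,x,i$ and all strategies. Moreover, for $u\in\mathcal A_c$ and $\delta>0$ there are $C,p>0$ such that for all $\alpha,x,n$,*

$$P_x^{\alpha,u}\Big\{\Big|n^{-1}\sum_{i=0}^{n-1}c(x_i,u(x_i))-J^\alpha(u)\Big|\ge\delta\Big\}\le C\psi_\alpha(x)e^{-pn}.\tag{13}$$

*Proof.* By (A2), $P^{\alpha,v}\psi_\alpha\le\frac12\psi_\alpha+b1_{K_2}$ for some $b$. This gives the first assertion. It also gives $P_x^{\alpha,u}\{\tau\ge k\}\le2^{-k}\psi_\alpha(x)$ for the entrance time $\tau$ of $K_2$.

By [6, Theorem 3], applied to the process controlled by $u$ as in [6, Theorem 7], for every accuracy and every compact set of initial states the left side of (13) is at most $Ce^{-pn}$, uniformly in $\alpha$. Use this at time $\tau$, with the set $K_2$ and accuracy $\delta/2$. The total costs over $[0,n)$ and $[\tau,\tau+n)$ differ by at most $2\|c\|\tau$. So the tail estimate for $\tau$ yields (13). ∎

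**Theorem 2.** *Assume (A1)–(A5) and fix $\varepsilon>0$. There are $C,p>0$ and, for every sufficiently large stage length $n$, a nonrandomized strategy with $d+1$ observations such that*

$$P_x^\alpha\{J^\alpha(\hat u)>\lambda(\alpha)+\varepsilon\}\le C\psi_\alpha(x)e^{-pn}\quad\text{for all }\alpha\in\mathbb A,\ x\in E.\tag{14}$$

*The cost (1) of this strategy equals $J^\alpha(\hat u)$ almost surely.*

*Proof.* Let $\mathcal U(\varepsilon/2)=\{u_1,\dots,u_r\}$ and put

$$z(\alpha)=(J^\alpha(u_1),\dots,J^\alpha(u_r)),\qquad X=z(\mathbb A).\tag{15}$$

By (A5), $X$ is compact and $\dim X\le d<(d+1)-5/6$. Take $\delta$, $\Theta$ and the rule of Corollary 1 for $m=d+1$ and accuracy $\varepsilon/4$.

Suppose that at stage $j$ the rule asks $\theta=(\theta^1,\dots,\theta^r)$. Use $u_1,\dots,u_r$ in turn, in blocks of lengths $n_k=\lfloor n\theta^k\rfloor$ for $k<r$ and $n_r=n-\sum_{k<r}n_k$. Pass $R_j$ to the rule as the answer. After the last stage let $\hat u=u_k$, where $k$ is the first index minimizing $\hat z_k$.

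Call a block *good* if its average cost is within $\delta/3$ of the corresponding $J^\alpha(u_k)$. If all blocks of stage $j$ are good and $n$ is large, then

$$|R_j-\theta\cdot z(\alpha)|\le\delta/3+r^2\|c\|/n\le2\delta/3.\tag{16}$$

So if all $mr$ blocks are good, then $|\hat z-z(\alpha)|<\varepsilon/4$, and
$$J^\alpha(\hat u)\le\min_kJ^\alpha(u_k)+\varepsilon/2\le\lambda(\alpha)+\varepsilon.$$

Since $\Theta$ is finite, for large $n$ all blocks have length at least $\kappa n$, with a fixed $\kappa>0$. The blocks of a stage are determined when it begins. By Lemma 4, used twice, the expectation of $\psi_\alpha$ at the start of any block is at most $\psi_\alpha(x)+4b$. By (13), each block fails to be good with probability at most $C(\psi_\alpha(x)+4b)e^{-p\kappa n}$. This proves (14). The last assertion follows from (13) and the Borel–Cantelli lemma. ∎

**Remark 2.** By (16), estimate (14) remains true if every report has an arbitrary error of size at most $\delta/3$. Thus the strategy does not rely on infinite precision. Also, (A5) is used only to bound $\dim X$. If the maps in (A5) are Hölder with exponent $\beta\in(0,1]$, any integer $m>d/\beta+5/6$ can replace $d+1$.

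## 4. Examples

The first two models are those of [6], with $U$ taken to be a compact convex subset of a Euclidean space and with a Lipschitz condition added.

**Model I.** $E$ is compact, and $P^{\alpha,v}(x,\cdot)$ has a positive, jointly continuous density with respect to a fixed probability measure. The density is Lipschitz in $\alpha$, uniformly in the other variables.

**Model II.** $E=\mathbb R^l$ and $x_{n+1}=F(x_n,\alpha,v_n)+G(x_n)w_n$, with independent standard Gaussian $w_n$. The functions $F,G,G^{-1}$ are bounded and continuous, and $F$ is Lipschitz in $\alpha$, uniformly in $x,v$.

**Corollary 2.** *Theorem 2 applies to Models I and II.*

*Proof.* Assumptions (A1)–(A4) are verified in [6, Section 4]. In both models all transition probabilities dominate a common measure of mass $\kappa>0$, and they are uniformly Lipschitz in $\alpha$ in the variation norm. The identity
$$\pi^u_\alpha-\pi^u_{\alpha'}=(\pi^u_\alpha-\pi^u_{\alpha'})P^{\alpha,u}+\pi^u_{\alpha'}(P^{\alpha,u}-P^{\alpha',u})$$
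therefore gives $\kappa\|\pi^u_\alpha-\pi^u_{\alpha'}\|_{\rm var}\le C|\alpha-\alpha'|$, and (A5) follows. ∎

The lower bounds use a third model.

**Model III.** Let $\mathbb A=[0,1]^d$, let $U$ be the closed unit ball of $\mathbb R^N$, and let $\varphi:\mathbb A\to\mathbb R^N$ be continuous. The state space consists of a sufficiently long compact interval and an isolated point $*$, and $x_0=*$. From $*$ the process moves to $\varphi(\alpha)\cdot v+w$, where the noises $w$ are independent and uniform on $[-1,1]$. From the interval it returns to $*$. The cost is $0$ at $*$ and $x$ at a point $x$ of the interval.

For every Borel control function $u$,

$$J^\alpha(u)=\tfrac12\varphi(\alpha)\cdot u(*),\qquad\lambda(\alpha)=-\tfrac12|\varphi(\alpha)|.\tag{17}$$

Assumptions (A1)–(A4) hold with $\psi=1$ and with constant controls from finite nets in $U$. Assumption (A5) holds if $\varphi$ is Lipschitz. For every strategy with $m$ observations,

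$$nR_j=\varphi(\alpha)\cdot a_j+\zeta_j.\tag{18}$$

Here $a_j$ is a sum of at most $n$ elements of $U$, determined by the seed and $R_1,\dots,R_{j-1}$. The variables $\zeta_j$ are sums of disjoint groups of noises.

**Theorem 3.** *In Model III let $N=d+1$, and let $\varphi$ be the analytic map of $[0,1]^d$ onto the unit sphere $S^d$ given by spherical coordinates. For all sufficiently small $\varepsilon>0$, every strategy with $d$ observations and any stage length satisfies*
$$\sup_\alpha P^\alpha_*\{J^\alpha(\hat u)>\lambda(\alpha)+\varepsilon\}\ge1/3.$$

*Proof.* Draw $\alpha$ so that $\xi=\varphi(\alpha)$ is uniform on $S^d$, and fix the seed and the noises. By (18), orthonormal vectors $e_1,\dots,e_{d+1}$ can be chosen successively so that, with $s_i=\xi\cdot e_i$, the vector $e_j$ is a Borel function of $s_1,\dots,s_{j-1}$, and $a_j\in\operatorname{span}(e_1,\dots,e_j)$ for $j\le d$.

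By rotation invariance and induction, given $s_1,\dots,s_j$ the point $\xi$ is uniform on the corresponding section of the sphere. Hence $(s_1,\dots,s_{d+1})$ is uniform on $S^d$.

Both $v=\hat u(*)$ and $|s_{d+1}|$ are functions of $s_1,\dots,s_d$. With conditional probability at least $1/2$ we have $s_{d+1}(v\cdot e_{d+1})\ge0$. In that case $\xi\cdot v\ge-(1-s_{d+1}^2)^{1/2}$, and (17) gives
$$J^\alpha(\hat u)-\lambda(\alpha)\ge s_{d+1}^2/4.$$
The averaged error probability is thus at least $\frac12P\{s_{d+1}^2>4\varepsilon\}$, which tends to $1/2$ as $\varepsilon\to0$. ∎

**Remark 3.** In this example $u$ is $\varepsilon$-optimal only if $|\varphi(\alpha)+u(*)|^2\le4\varepsilon$. So the size of $\mathcal U(\varepsilon)$, and with it the number of observations made by the strategy of [6], is at least of order $\varepsilon^{-d/2}$.

The proof of Theorem 3 also applies to a continuous map $\varphi$ of $[0,1]$ onto $S^k$, and shows that $k$ observations do not suffice there. Hence (A1)–(A4) alone give no bound in terms of $d$.

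## 5. Adaptive control with a prescribed schedule

In [6] the controls to be tested do not depend on earlier results. The next theorem gives the price of this restriction. Its first part is an application of the classical embedding theorem.

**Theorem 4.** (i) *Under (A1)–(A5), the conclusions of Theorem 2 hold for a prescheduled strategy with $2d+1$ observations.*

(ii) *There is a smooth $\varphi$ in Model III such that every prescheduled strategy with $2d$ observations and stage length $n\ge2$ satisfies*
$$\sup_\alpha P_*^\alpha\{J^\alpha(\hat u)>\lambda(\alpha)+1/16\}\ge\kappa n^{-d},$$
*where $\kappa>0$ depends only on $d$. If the schedule is not random, the left side is at least $1/2$.*

*Proof.* (i) If $m>2\dim X$, almost every linear map $\mathbb R^r\to\mathbb R^m$ is injective on the compact set $X$ [10, 11]. Apply this to (15) with $m=2d+1$, taking rows with positive coordinates and normalizing them. The inverse is uniformly continuous on the image of $X$. So Corollary 1 holds with fixed questions, and the proof of Theorem 2 applies.

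(ii) Let $N=2d+1$. For each $k\le N$ order the coordinates so that the $k$th is last, and put
$$X_k^+=[-1,1]^d\times\{0\}^d\times\{\tfrac12\},\qquad X_k^-=\{0\}^d\times[-1,1]^d\times\{-\tfrac12\}.$$
Choose a smooth $\varphi$ that maps $2N$ disjoint closed subcubes of $\mathbb A$ affinely onto these sets.

Points $\xi\in X_k^+$ and $\xi'\in X_k^-$ have norms at least $1/2$ and a negative inner product. For any $v\in U$, one of $-v\cdot\xi/|\xi|$ and $-v\cdot\xi'/|\xi'|$ is therefore less than $1/\sqrt2$. By (17), the loss for that point exceeds $\frac14(1-1/\sqrt2)>1/16$. So no control function is $1/16$-optimal for both.

Fix the seed. Then $a_1,\dots,a_{2d}$ in (18) are fixed, and some $z\ne0$ is orthogonal to all of them. Normalize it so that $z_k=1=\max_l|z_l|$ for some $k$. Then $z=\xi-\xi'$ with $\xi\in X_k^+$ and $\xi'\in X_k^-$. The reports have the same law for the two corresponding parameters, so their error probabilities sum to at least $1$. This proves the assertion for a nonrandom schedule.

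In general, choose a set $\mathbb A_n$ of at most $Cn^d$ parameters whose image contains a $(8dn)^{-1}$-net of every $X_k^\pm$. Each $\zeta_j$ contains at least one uniform noise, so a shift by $s$ changes the probability of any event by at most $|s|/2$. Replacing $\xi$ or $\xi'$ by a nearest net point in the same set thus changes the probability of any event determined by the reports by at most $1/8$. Hence, for every seed, the error probabilities over $\mathbb A_n$ sum to at least $3/4$. Integrate over the seed and divide by $|\mathbb A_n|$. ∎
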